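\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Uh}{\widehat U}

\begin{document}

\title{The Gaussian approximation in the histogram Monte Carlo method\\ at a critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual estimate of how far a Monte Carlo histogram can be reweighted assumes a Gaussian energy distribution, even at critical points where the specific heat diverges. We show that this assumption is controlled by the specific heat exponent $\alpha\ge0$. Consider any translation-invariant system on $\mathbb Z^d$ with bounded finite-range interactions and non-trivial free energy, in a cube whose boundary spins are drawn from an ergodic equilibrium state. The Kolmogorov distance from its energy distribution to the nearest Gaussian, averaged over boundary conditions and logarithmically over sizes, is asymptotically at most an absolute constant times $(d\alpha)^{1/24}$. In particular, if the specific heat diverges more slowly than every power, a central limit theorem holds along sizes of logarithmic density one. No decay of correlations, correlation inequality or exact solution is needed.

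If in addition the free energy singularity is regularly varying with $\alpha<1$ and hyperscaling holds, then the central limit theorem fails for every $\alpha>0$, and in large systems $n$ independent samples can be extrapolated over a range of order $(\log n)^{1/(2-\alpha)}/\sigma$, where $\sigma$ is the width of the histogram. For the critical square-lattice Potts models with $q=2,3,4$ we derive hyperscaling, and the exact asymptotic range on periodic lattices, from a regularly varying divergence of the specific heat. This last property is known for $q=2$ and assumed for $q=3,4$.
\end{abstract}

\section{Introduction}

Much of our numerical knowledge of phase transitions has been obtained by simulating a model at one temperature and inferring its behavior at others. The idea goes back at least to Valleau and Card~\cite{VC}. It became standard practice after Ferrenberg and Swendsen~\cite{FS} showed how well it works near a critical point, where one run can trace out the peak of the specific heat.

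The recipe is short. One draws $n$ states from the Boltzmann distribution at inverse temperature $\beta_0$, records their energies $E_1,\dots,E_n$, and estimates the internal energy $U(\beta)$ at $\beta=\beta_0+\delta$ by
\begin{equation}
\Uh=\frac{\sum_i E_i\,\e^{-\delta E_i}}{\sum_i \e^{-\delta E_i}}.
\label{estimator}
\end{equation}
Throughout we take the samples to be independent, and we call their common distribution the histogram.

The statistical fluctuations of~\eqref{estimator} were analyzed by Ferrenberg, Landau and Swendsen~\cite{FLS}. Newman and Palmer~\cite{NP} observed that a larger error can arise because $\Uh$ never leaves the interval of sampled energies. Treating the histogram as a Gaussian of standard deviation $\sigma$, they estimated this error and obtained a range of validity which, to leading order in $n$, is
\begin{equation}
|\delta|<\frac{\sqrt{2\log n}}{\sigma}.
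\label{np}
\end{equation}
They tested their theory at the critical point of the two-dimensional Ising model, and applied it to the three-state Potts data of M\"unger and Novotny~\cite{MN}.

The passage from a given histogram to its range of validity is now well understood. It is the freezing transition of the random energy model~\cite{Derrida,BBM,RAT}, and Chatterjee and Diaconis~\cite{CD} have given a general criterion in terms of relative entropy. What these results do not supply is the histogram itself.

At a critical point there is no evident reason for it to be Gaussian. The classical central limit theorems for lattice systems require mixing~\cite{Bolthausen}, or the FKG inequality with summable correlations~\cite{CMN}, or conditionally centered variables~\cite{CJ}. All of them describe fluctuations whose variance is proportional to the volume, and so do not cover a divergent specific heat. For general FKG fields even a logarithmic divergence can destroy the central limit theorem~\cite{Herrndorf}. The energy of the critical two-dimensional Ising model is known to be asymptotically Gaussian, but the proofs use the exact solution~\cite{DeConinck,Jiang}. Renormalization group arguments associate non-Gaussian limits with anomalous exponents~\cite{CJL} and predict their tails~\cite{Bruce}. We know of no corresponding theorem for general critical systems.

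In this paper we prove one. In Section~\ref{width} we consider finite-range systems whose boundary spins are drawn from an equilibrium state, and bound the width of the histogram in terms of the bulk free energy. In Section~\ref{shape} we obtain our main result for these systems: the histogram can stay away from a Gaussian on a positive fraction of length scales only if the specific heat exponent $\alpha$ is positive. In Section~\ref{range} we add two standard scaling hypotheses, prove the converse, and find the law which replaces~\eqref{np}. In Section~\ref{potts} we turn to two-dimensional Potts models, where a hypothesis on the bulk free energy alone yields the exact range on periodic lattices. Section~\ref{concs} contains our conclusions.

\section{Energy fluctuations}
\label{width}

Suppose that each site of $\mathbb Z^d$ carries a spin with values in a standard Borel probability space. The Hamiltonian is $\sum_x h_x$, where $h_0$ is a bounded measurable function of the spins in $\{0,\dots,r\}^d$ and $h_x$ is its translate. For a box $R=\prod_i\{a_i+1,\dots,a_i'\}$ with all sides greater than $r$, put
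\[
E_R=\sum_{x\in R}h_x,\qquad R^\circ=\prod_i\{a_i+r+1,\dots,a_i'\}.
\]
The spins in $R^\circ$ enter only the terms $h_x$ with $x\in R$.

Let $\mu$ be a Gibbs state at $\beta_0$ which is invariant and ergodic under translations. We draw a configuration $\omega$ from $\mu$ and freeze it outside $R^\circ$. The spins of $R^\circ$, with Hamiltonian $E_R$, form the system to be simulated. Its thermal average $\av{\cdot}_R$ at $\beta_0$ is the conditional expectation under $\mu$ given the frozen spins. We write $Z_R(\beta)$ for its partition function, $U_R$ and $\sigma_R^2$ for the mean and variance of $E_R$ at $\beta_0$, and
\[
K_R(\delta)=\log\av{\e^{-\delta(E_R-U_R)}}_R .
\]
The function $K_R$ is convex and non-negative, and vanishes at zero. All these quantities depend on $\omega$. The symbols $\E$ and $\Prob$ refer to all the randomness present, including $\omega$. A subscript $L$ denotes the cube $\{1,\dots,L\}^d$, and $N=L^d$.

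The finite range of the interaction has the following familiar consequence, used for instance in Ref.~\cite{DT}.

\medskip\noindent
{\bf Block property.} \emph{Let $R_1,\dots,R_m$ be disjoint boxes in $R$. Given all spins outside $\bigcup_jR_j^\circ$, the energies $E_{R_j}$ are independent, each has its distribution under $\av{\cdot}_{R_j}$, and $E_R-\sum_jE_{R_j}$ is constant.}
\medskip

The limit $p(\beta)=\lim N^{-1}\log Z_L(\beta)$ exists uniformly in the boundary condition, and is convex and Lipschitz. We measure its singularity at $\beta_0$ by
\[
\Gamma(\delta)=p(\beta_0+\delta)+p(\beta_0-\delta)-2p(\beta_0).
\]
Thus $\Gamma(\delta)/\delta^2$ is a local average of $p''$, which is the specific heat per site divided by $k\beta^2$. We define
\begin{equation}
\alpha=\inf\{a\ge0:\ \Gamma(\delta)=O(|\delta|^{2-a})\text{ as }\delta\to0\}\in[0,1].
\label{alpha}
\end{equation}
This is the positive part of the usual specific heat exponent. A logarithmic divergence has $\alpha=0$.

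With our boundary conditions, $\Gamma$ bounds the fluctuations of a finite system with no surface correction.

\begin{lemma}\label{thermo}
For disjoint boxes $R_j\subset R$ we have $K_R(\delta)\ge\sum_j\av{K_{R_j}(\delta)}_R$. Moreover, for all $L>r$ and all $\delta$,
\begin{equation}
\E\,[K_L(\delta)+K_L(-\delta)]\le N\,\Gamma(\delta).
\label{bound}
\end{equation}
\end{lemma}

\begin{proof}
Write $E_R-U_R=\sum_j(E_{R_j}-U_{R_j})+Y$. The remainder $Y$ does not depend on the spins in $\bigcup_jR_j^\circ$, and $\av Y_R=0$. By the block property,
\[
\e^{K_R(\delta)}=\Bigl\langle\exp\Bigl(\sum_jK_{R_j}(\delta)-\delta Y\Bigr)\Bigr\rangle_R,
\]
and Jensen's inequality gives the first claim. In particular $\E K_{mL}\ge m^d\,\E K_L$. Now
\[
K_{mL}(\delta)+K_{mL}(-\delta)=\log\frac{Z_{mL}(\beta_0+\delta)\,Z_{mL}(\beta_0-\delta)}{Z_{mL}(\beta_0)^2}.
\]
Dividing by $m^d$ and letting $m\to\infty$ gives~\eqref{bound}.
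\end{proof}

From now on we exclude the trivial case $\Gamma\equiv0$. The last display then shows that $\E\sigma_\ell^2>0$ for some $\ell$, and~\eqref{bound} shows that $\Gamma(\delta)>0$ for all $\delta\ne0$. Since $\Gamma$ is even and convex, there is a unique $b_L>0$ with
\[
N\,\Gamma(1/b_L)=1 .
\]
This is the width of the histogram predicted by thermodynamics. We have
\begin{equation}
\log\av{\cosh\delta(E_L-U_L)}_L\le K_L(\delta)+K_L(-\delta).
\label{cosh}
\end{equation}
Taking $\delta=1/b_L$, and using Jensen's inequality with $\e^{|x|}\le2\cosh x$, we find
\begin{equation}
\E\av{|E_L-U_L|}_L\le 2b_L\le N^{1/(2-\alpha)+o(1)}.
\label{spread}
\end{equation}

\section{Errors in the Gaussian approximation}
\label{shape}

We now ask how far the histogram is from a Gaussian. For a real random variable $X$ let
\[
D(X)=\inf_{m\in\mathbb R,\ s>0}\ \sup_x\ \Bigl|\Prob(X\le x)-\Phi\Bigl(\frac{x-m}{s}\Bigr)\Bigr|,
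\]
where $\Phi$ is the standard normal distribution function. Let $D_L$ be this distance for the distribution of $E_L$ under $\av{\cdot}_L$.

The plan is to follow the differential entropy $S$ of the energy as the box is doubled. Adding two independent variables raises their mean entropy by at least $\frac12\log2$, and by appreciably more unless they are nearly Gaussian. This applies to the two halves of a box however strongly they are correlated. They become independent when the spins between them are frozen, and releasing those spins can only raise the entropy further. The total gain over all scales is limited by the width~\eqref{spread}.

Entropy production was used to prove central limit theorems by Barron~\cite{Barron} and, for block variables, by Carlen and Soffer~\cite{CS}. The inequality behind it is that of Shannon and Stam. Its stability has been studied in Refs.~\cite{CS,GK} and, without moment assumptions, in Ref.~\cite{EGK}. We need a version with an explicit rate and no constants depending on the distributions. We give a direct proof, starting from the change of variables due to Rioul~\cite{Rioul}. In this section $c$ and $C$ denote positive absolute constants, and $G,G_1,G_2$ are independent standard Gaussians.

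\begin{lemma}\label{stability}
Let $X_1$ and $X_2$ be independent, each being the sum of a bounded variable and an independent non-degenerate Gaussian. Then
\[
S(X_1+X_2)-\tfrac12S(X_1)-\tfrac12S(X_2)-\tfrac12\log2\ \ge\ c\,D(X_1)^{24}.
\]
\end{lemma}

\begin{proof}
The densities are smooth and positive, and their logarithms grow at most quadratically, so all the entropy integrals converge absolutely. We may write $X_j=f_j(G_j)$ with $f_j$ a smooth increasing bijection of $\mathbb R$. Then $S(X_j)=S(G)+\E\log f_j'(G_j)$.

The variables $G_\pm=G_1\pm G_2$ are independent, with variance 2. Given $G_-$, the sum $\Sigma=X_1+X_2$ is an increasing function of $G_+$ with derivative $\frac12(f_1'+f_2')\ge\sqrt{f_1'f_2'}$. Therefore
\[
S(\Sigma\mid G_-)\ge\tfrac12S(X_1)+\tfrac12S(X_2)+\tfrac12\log2 .
\]
So the left side of the lemma is at least the mutual information of $\Sigma$ and $G_-$, and in particular is non-negative. Let $\varepsilon>0$ be any upper bound for it. It suffices to show that $D(X_1)\le C\varepsilon^{1/24}$ when $\varepsilon$ is smaller than an absolute constant.

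Let $\gamma(b)$ be the total variation distance between the law of $\Sigma$ and its law given $G_-=b$. Pinsker's inequality gives $\E\gamma(G_-)\le\sqrt{\varepsilon}$. Let $F$ and $\Psi$ be the distribution functions of $\Sigma$ and $G_+$, and put
\[
\Theta(x,y)=F\bigl(f_1(x)+f_2(y)\bigr)-\Psi(x+y).
\]
Given $G_-=x-y$, the events $\Sigma\le f_1(x)+f_2(y)$ and $G_+\le x+y$ coincide. Hence $|\Theta(x,y)|\le\gamma(x-y)$.

Suppose that $\Theta(x,y)=\theta>0$. The first term of $\Theta$ is increasing in each argument, and $\Psi'<\frac12$. So $\Theta$ remains at least $\theta/2$ when $x$ or $y$ is increased by at most $\theta$. If $\Theta(x,y)=-\theta$, we decrease $x$ or $y$ instead. In both cases $\gamma\ge\theta/2$ within distance $\theta$ of $x-y$. Since $\theta\le1$, the probability that $G_-$ lies in this interval is at least $c\,\theta\,\e^{-(x-y)^2/4}$.

Define $z>0$ by $\e^{-z^2/2}=\varepsilon^{1/24}$. We have shown that
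\[
|\Theta|\le C\varepsilon^{1/4}\e^{z^2/2}\quad\text{on }[-z,z]^2 .
\]
Also $\Psi'\ge c\,\e^{-z^2}$ on $[-2z,2z]$, and $F$ is strictly increasing. Therefore, with $\zeta=C\varepsilon^{1/4}\e^{3z^2/2}=C\varepsilon^{1/8}$, any two points of $[-z,z]^2$ satisfy
\begin{equation}
x'+y'\ge x+y+\zeta\quad\Longrightarrow\quad f_1(x')+f_2(y')\ge f_1(x)+f_2(y).
\label{order}
\end{equation}

Write $f[I]$ for the increment of $f$ over an interval $I$. For intervals in $[-z,z]$ with $|I'|\ge|I|+\zeta$, Equation~\eqref{order} says that $f_1[I]\le f_2[I']$ and $f_2[I]\le f_1[I']$. Passing through an interval of intermediate length, we get
\[
f_1[I]\le f_1[I']\quad\text{whenever}\quad|I'|\ge|I|+2\zeta .
\]
Put $u=\sqrt\zeta$ and $s=(f_1(u)-f_1(0))/u$. For small $\varepsilon$ we have $u\le\frac14$ and $z\ge1$. Increments of $f_1$ over lengths at most $u-2u^2$ are at most $su$, and those over length $u+2u^2$ are at least $su$. For $0\le x\le z$ it follows that
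\[
u\Bigl\lfloor\frac{x}{u+2u^2}\Bigr\rfloor\le\frac{f_1(x)-f_1(0)}{s}\le u\Bigl\lceil\frac{x}{u-2u^2}\Bigr\rceil .
\]
Both bounds are within $5zu$ of $x$, and negative $x$ is treated in the same way. Thus $(X_1-f_1(0))/s$ is within $5zu$ of $G_1$ unless $|G_1|>z$. Hence
\[
D(X_1)\le5zu+2\e^{-z^2/2}\le Cz\,\varepsilon^{1/16}+2\varepsilon^{1/24}\le C\varepsilon^{1/24}.\qedhere
\]
\end{proof}

The energy may be discrete, so we add a little independent noise to it. For $0<\tau\le1$ let
\[
X_R=E_R+\sqrt{\tau|R|}\;G ,
\]
and let $\widetilde D_R$ be the distance $D$ for the distribution of $X_R$ given the spins outside $R^\circ$. The noise has little effect on this distance.

\begin{lemma}\label{noise}
There is a constant $C_0$, independent of $\tau$, such that $\limsup_L\E|D_L-\widetilde D_L|\le C_0\sqrt\tau$.
\end{lemma}

\begin{proof}
Choose $\ell$ with $v=\E\sigma_\ell^2>0$. Sort the cubes $Q$ of side $\ell$ inside the cube of side $L$ into $\ell^d$ classes, according to their position modulo $\ell$. The cubes of one class are disjoint. Let $V_j$ be the sum of $\sigma_Q^2$ over class $j$. By the ergodic theorem $\sum_jV_j/N\to v$ in probability. So if $\pi_L(\omega)$ is the probability under $\av{\cdot}_L$ that every $V_j$ is less than $vN/(2\ell^d)$, then $\E\pi_L\to0$.

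Freeze the spins outside the sets $Q^\circ$ of class $j$. This fixes $V_j$, and makes $E_L$ a constant plus a sum of independent, uniformly bounded variables of total variance $V_j$. Apply the Berry--Esseen theorem on the event $V_j\ge vN/(2\ell^d)$, and sum over $j$. For every interval $I$ this gives
\[
\av{\mathbf 1\{E_L\in I\}}_L\le C_0\,\frac{|I|+1}{\sqrt N}+\pi_L .
\]
Adding a number $y$ to $E_L$ changes its distribution function by at most the probability of an interval of length $|y|$. Averaging over $y=\sqrt{\tau N}\,G$, we obtain $|D_L-\widetilde D_L|\le C_0(\sqrt\tau+N^{-1/2})+\pi_L$.
\end{proof}

We can now add up the entropy produced at all scales. The result involves the largest normalized width up to size $M$,
\[
W_M=\max_{r<L\le M}L^{-d/2}\,\E\av{|E_L-U_L|}_L .
\]

\begin{theorem}\label{main}
Consider a translation-invariant system with bounded finite-range interactions and $\Gamma\not\equiv0$, with boundary conditions drawn from an ergodic Gibbs state at $\beta_0$. For every $\epsilon>0$ there is a constant $C_\epsilon$, which may depend on the system, such that for all $M>r$
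\begin{equation}
\sum_{r<L\le M}\frac{(\E D_L-\epsilon)_+^{24}}{L}\ \le\ C\log(1+W_{4M})+C_\epsilon .
\label{sumrule}
\end{equation}
Consequently
\begin{equation}
\limsup_{M\to\infty}\ \frac1{\log M}\sum_{r<L\le M}\frac{\E D_L}{L}\ \le\ C\,(d\alpha)^{1/24}.
\label{average}
\end{equation}
In particular, if $\alpha=0$ then $\E D_L\to0$ along a set of sizes of logarithmic density one.
\end{theorem}

\begin{proof}
By Lemma~\ref{noise} we can fix $\tau$ so that $(\E D_L-\epsilon)_+\le\E\widetilde D_L$ for all large $L$. Let $\mathcal S_R$ be the conditional entropy of $X_R$ given the spins outside $R^\circ$, that is, its entropy at fixed $\omega$ averaged over $\omega$.

Further conditioning lowers entropy, and so does removing independent noise. By the block property, $\mathcal S_L$ is therefore non-decreasing in $L$. Among variables with a given value of $\E|X|$ the Laplace distribution has the greatest entropy, namely $\log(2\e\,\E|X|)$. With Jensen's inequality this gives
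\begin{equation}
\mathcal S_L-\tfrac d2\log L\le\log\bigl[2\e\,(1+W_L)\bigr].
\label{maxent}
\end{equation}

Now let $R$ be the union of a box $R_1$ and an adjacent translate $R_2$. Using independent noises for the two halves, we have $X_R=X_{R_1}+X_{R_2}$. Condition on all spins outside $R_1^\circ\cup R_2^\circ$. This can only lower the entropy of $X_R$, and it makes the two summands independent. Lemma~\ref{stability} applies to each frozen configuration. Averaging, and using translation invariance, we get
\[
\mathcal S_R\ge\mathcal S_{R_1}+\tfrac12\log2+c\,\E\bigl[\widetilde D_{R_1}^{24}\bigr].
\]
We double the $d$ sides of a cube one after another, and keep the last term only in the first step:
\begin{equation}
\mathcal S_{2L}-\mathcal S_L-\tfrac d2\log2\ \ge\ c\,(\E\widetilde D_L)^{24}.
\label{production}
\end{equation}

For real $x\ge r+1$ put $\chi(x)=\mathcal S_{\lfloor x\rfloor}-\frac d2\log x$. If $L\le x<L+1$, monotonicity of $\mathcal S$ shows that $\chi(2x)-\chi(x)$ is at least the left side of~\eqref{production}. Therefore
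\begin{align*}
c\sum_{r<L\le M}\frac{(\E\widetilde D_L)^{24}}{2L}
&\le\int_{r+1}^{M+1}\bigl[\chi(2x)-\chi(x)\bigr]\frac{dx}{x}\\
&=\int_{M+1}^{2M+2}\chi(x)\,\frac{dx}x-\int_{r+1}^{2r+2}\chi(x)\,\frac{dx}x .
\end{align*}
The last integral is a finite constant, and the one before it is bounded by~\eqref{maxent}. This proves~\eqref{sumrule}.

By~\eqref{spread} and $\alpha\le1$ we have $W_M\le M^{d\alpha/2+o(1)}$. Divide~\eqref{sumrule} by $\log M$, apply Jensen's inequality, and let $M\to\infty$ and then $\epsilon\to0$. This gives~\eqref{average}. If $\alpha=0$, the sizes with $\E D_L>1/j$ have logarithmic density zero for each $j$, and a diagonal choice gives the last assertion.
\end{proof}

As an example, suppose that the specific heat diverges at most as a power of a logarithm. Then $\log(1+W_M)=O(\log\log M)$. The sum of $1/L$ over all sizes up to $M$ is about $\log M$, but by~\eqref{sumrule} the sizes at which $\E D_L$ exceeds a fixed tolerance contribute only $O(\log\log M)$ to it. This covers the critical two-dimensional Ising model, using nothing but Onsager's free energy~\cite{Onsager}.

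It also covers the critical nearest-neighbor Ising model in four dimensions, which has no exact solution. There the spin correlations are $O(|x|^{-2})$ by the infrared bound (see Ref.~\cite{ADC}), so the energy covariances are $O(|x|^{-4})$ by the Lebowitz inequality~\cite{Lebowitz}. Hence $\E\sigma_L^2\le\mathrm{Var}_\mu E_L=O(N\log L)$, and~\eqref{sumrule} gives the same conclusion.

\section{Extrapolation errors}
\label{range}

Suppose now that we draw $n\ge3$ samples from the system of size $L$ and form the estimate~\eqref{estimator}. The true value is $U(\beta)=U_L-K_L'(\delta)$, with the same frozen boundary. We shall compare $\delta$ with the number $\delta^*>0$ defined by
\begin{equation}
N\,\Gamma(\delta^*)=\log n .
\label{dstar}
\end{equation}
Extrapolation always succeeds well inside this range. To show that it fails well outside, we need two hypotheses.

\medskip\noindent
{\bf (R) Regular variation.} We have $\alpha<1$, and $\Gamma(t\delta)/\Gamma(\delta)\to t^{2-\alpha}$ as $\delta\to0$ for every $t>0$.

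\smallskip\noindent
{\bf (H) Hyperscaling.} The ratio $b_L/\sigma_L$ is bounded in probability as $L\to\infty$.
\medskip

The first says that the singularity is a power, possibly with logarithmic or other slowly varying corrections. The second says that the fluctuations are as large as Lemma~\ref{thermo} allows. For a pure power it is the usual finite-size scaling law $\sigma_L^2/N\asymp L^{\alpha/\nu}$ with $d\nu=2-\alpha$.

Since $\Gamma(\delta)/\delta$ increases with $\delta>0$, hypothesis (R) implies
\begin{equation}
\frac{\Gamma(\delta')/\delta'}{\Gamma(\delta)/\delta}\to0\qquad\text{if }\delta'\downarrow0\text{ and }\delta/\delta'\to\infty .
\label{slope}
\end{equation}

\begin{theorem}\label{reach}
In the setting of Theorem~\ref{main}, consider any sequence of values of $(L,n,\delta)$.

\emph{(a)} If $n\to\infty$ and $\delta/\delta^*\to0$, then $n^{\lambda}\,[\Uh-U(\beta)]/b_L\to0$ in probability for every $\lambda<\frac12$.

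\emph{(b)} If \emph{(R)} and \emph{(H)} hold, $\delta\to0$ and $|\delta|/\delta^*\to\infty$, then $[\Uh-U_L]/[U(\beta)-U_L]\to0$ in probability.
\end{theorem}

\begin{proof}
Let $\xi=(U_L-E_L)/b_L$. By~\eqref{bound} and~\eqref{cosh}, $\av{\cosh\xi}$ is bounded in probability, and hence so is each moment of $\xi$.

(a) Let $w=\exp[-\delta(E_L-U_L)-K_L(\delta)]$ and $m=\av{w\xi}$. Then $\av w=1$ and
\[
\frac{U(\beta)-\Uh}{b_L}=\frac{n^{-1}\sum_iw_i(\xi_i-m)}{n^{-1}\sum_iw_i}.
\]
By convexity, $\E K_L(4\delta)\le N\Gamma(4\delta)\le(4|\delta|/\delta^*)\log n$ eventually. So $\av{w^4}\le\e^{K_L(4\delta)}=n^{o(1)}$ in probability. By the Cauchy--Schwarz inequality, $\av{w^2}$, $|m|$ and $\av{w^2(\xi-m)^2}$ are also at most $n^{o(1)}$. The terms in the numerator have mean zero and those in the denominator have mean one. Chebyshev's inequality finishes the proof.

(b) At fixed $\omega$, the probability that some $|E_i-U_L|$ exceeds $y$ is at most $2n\,\e^{-\delta^*y}\av{\cosh\delta^*(E_L-U_L)}$. By~\eqref{bound}, \eqref{cosh} and~\eqref{dstar}, it follows that
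\begin{equation}
|\Uh-U_L|\le\max_i|E_i-U_L|=O\bigl(N\Gamma(\delta^*)/\delta^*\bigr)\quad\text{in probability.}
\label{sampled}
\end{equation}
On the other hand, $|U(\beta)-U_L|\ge K_L(\delta)/|\delta|$ by convexity. In view of~\eqref{slope}, it remains to show that $N\Gamma(\delta)/K_L(\delta)$ is bounded in probability.

The inequality $\e^x-1-x\ge x^2/(2+|x|)$ and the Cauchy--Schwarz inequality give
\[
\e^{K_L(\pm1/b_L)}-1\ge\frac{\av{\xi^2}^2}{\av{\xi^2(2+|\xi|)}}.
\]
By (H), for every $\epsilon>0$ there is therefore a $k_0>0$ such that $\Prob\bigl(K_\ell(\pm1/b_\ell)<k_0\bigr)\le\epsilon$ for all large $\ell$.

Take $\ell=\lceil\Gamma(\delta)^{-1/d}\rceil$. Then $\ell\to\infty$ and $|\delta|\ge1/b_\ell$. Eventually $\ell\le L$, and the system contains at least $4^{-d}N\Gamma(\delta)$ disjoint cubes $Q$ of side $\ell$. The fraction of them with $K_Q(\delta)<k_0$ has mean at most $\epsilon$. Its thermal average thus exceeds $\frac12$ with probability at most $2\epsilon$. Outside that event, Lemma~\ref{thermo} gives $K_L(\delta)\ge\frac12k_0\,4^{-d}N\Gamma(\delta)$.
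\end{proof}

In case (b) the extrapolation recovers a vanishing fraction of the true change in energy. Under (R) and (H) the range of the method is thus of order $\delta^*$. Letting $L\to\infty$ at fixed $n$, we have
\begin{equation}
\delta^*\sim\frac{(\log n)^{1/(2-\alpha)}}{b_L},
\label{law}
\end{equation}
and $b_L$ is of the same order as $\sigma_L$ in probability. This has the form of Equation~\eqref{np} precisely when $\alpha=0$.

The same two hypotheses make $\alpha=0$ necessary for a Gaussian limit. When $\alpha=0$, they also determine the whole distribution of the error.

\begin{theorem}\label{dichotomy}
In the setting of Theorem~\ref{main}, assume \emph{(R)} and \emph{(H)}.

\emph{(a)} If $\alpha>0$, then $\liminf_L\E D_L>0$.

\emph{(b)} If $\alpha=0$, then along a set of sizes of logarithmic density one, for every fixed $n$ and $t$ and with $\delta=t/\sigma_L$,
\begin{equation}
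\frac{\Uh-U(\beta)}{\sigma_L}\ \longrightarrow\ t-\sum_{i=1}^n\rho_iG_i,\qquad\rho_i=\frac{\e^{tG_i}}{\sum_j\e^{tG_j}},
\label{limitlaw}
\end{equation}
in distribution, where the $G_i$ are independent standard Gaussians. The mean of the left side over simulations at fixed $\omega$ converges in probability to $t\,\E\sum_i\rho_i^2$.
\end{theorem}

\begin{proof}
Suppose that $\E D_L\to0$ along some sequence of sizes, and put $\xi=(U_L-E_L)/\sigma_L$. By~\eqref{bound} and (R),
\begin{equation}
\limsup_L\E\,[K_L(t/b_L)+K_L(-t/b_L)]\le|t|^{2-\alpha}.
\label{growth}
\end{equation}
Together with (H), this shows that $\av{\cosh t\xi}$ is bounded in probability for every $t$.

Consider any sequence of distributions with mean 0, variance 1, distance $D$ tending to zero, and bounded mean of $\cosh(|t|+1)\xi$. Every subsequential limit is a limit of Gaussians and has mean 0 and variance 1. So the sequence converges to the standard Gaussian, and the means of $\e^{t\xi}$ and $\xi\e^{t\xi}$ converge as well. By discarding boundary conditions of arbitrarily small probability we can apply this to our random distributions. Thus, in probability, the law of $\xi$ tends to the standard Gaussian and
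\begin{equation}
K_L(t/\sigma_L)\to\tfrac12t^2,\qquad\av{\xi\e^{t\xi}}/\av{\e^{t\xi}}\to t .
\label{mgf}
\end{equation}

For (a), choose $\theta>0$ with $\Prob(\sigma_L\ge\theta b_L)\ge\frac12$ for large $L$. On this event $K_L(\pm t/(\theta b_L))\ge K_L(\pm t/\sigma_L)$. Equations~\eqref{growth} and~\eqref{mgf} then give $\frac12t^2\le(t/\theta)^{2-\alpha}$ for all $t>0$, which is impossible if $\alpha>0$.

For (b), take the sizes supplied by Theorem~\ref{main}. The left side of~\eqref{limitlaw} equals
\[
\frac{\av{\xi\e^{t\xi}}}{\av{\e^{t\xi}}}-\frac{\sum_i\xi_i\e^{t\xi_i}}{\sum_i\e^{t\xi_i}},
\]
and its limit follows from the above. The square of the second term is at most $\sum_i\xi_i^2$, whose mean is $n$, so the means converge too. Finally, Gaussian integration by parts gives $\E[\rho_iG_i]=t\,\E[\rho_i(1-\rho_i)]$.
\end{proof}

The quantity $1/\sum_i\rho_i^2$ is the usual effective number of samples. So in case (b) the bias, as a fraction of the true change in energy, is the mean reciprocal of the effective sample size. Unlike the corresponding formula of Ref.~\cite{NP}, this contains no fitted constant.

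For large $n$ the error sets in sharply. The calculation is the standard one for the random energy model~\cite{Derrida,BBM}, and we give it in a form that will also serve in the next section.

\begin{lemma}\label{rem}
Let $0\le\alpha<1$ and $\kappa(a)=|a|^{2-\alpha}/(1-\alpha)$. Consider a sequence of energy distributions with means $U_0$ and centered cumulant generating functions $K$, together with numbers $n\to\infty$ and $\delta_c>0$. Suppose that $K(a\delta_c)/\log n\to\kappa(a)$ for every real $a$. Then at $\delta=a\delta_c$, with $a\ne0$,
\begin{equation}
\frac{\Uh-U_0}{U(\beta)-U_0}\to\min\bigl(1,|a|^{\alpha-1}\bigr)\quad\text{in probability.}
\label{fraction}
\end{equation}
\end{lemma}

\begin{proof}
By symmetry take $a>0$. Put $\xi=\delta_c(U_0-E)$ and
\[
\widehat\kappa(a)=\frac{1}{\log n}\log\Bigl(\frac1n\sum_i\e^{a\xi_i}\Bigr).
\]
For $0<s<1$, the G\"artner--Ellis theorem gives $\Prob(\xi\ge\kappa'(s)\log n)=n^{-s^{2-\alpha}+o(1)}$. The number of samples in this range is then $n^{1-s^{2-\alpha}+o(1)}$ in probability, so $\widehat\kappa(a)\ge a\kappa'(s)-s^{2-\alpha}-o(1)$.

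Conversely, Markov's inequality gives $\widehat\kappa(a)\le\kappa(a)+o(1)$. For $a>1$ we also have $\sum_i\e^{a\xi_i}\le(\sum_i\e^{\xi_i})^a$, so that $1+\widehat\kappa(a)\le a[1+\kappa(1)]+o(1)=a\kappa'(1)+o(1)$.

Hence $\widehat\kappa(a)$ tends to $\kappa(a)$ for $a\le1$ and to $a\kappa'(1)-1$ for $a\ge1$. The functions are convex and the limit is differentiable, so $\widehat\kappa'(a)\to\kappa'(\min(a,1))$. Now $\widehat\kappa'(a)=\delta_c(U_0-\Uh)/\log n$, while convexity of $K$ gives $\delta_c[U_0-U(\beta)]/\log n\to\kappa'(a)$.
\end{proof}

Applied to the Gaussian limit in Theorem~\ref{dichotomy}(b), the lemma places the threshold at $|t|=\sqrt{2\log n}$. This is Equation~\eqref{np} with its constant, the limit $L\to\infty$ being taken first.

\section{Errors on periodic lattices}
\label{potts}

The simulations discussed in Refs.~\cite{NP,MN} concern two-dimensional Ising and Potts ferromagnets. For these we can derive (H) instead of assuming it, and we can also treat periodic boundary conditions.

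Let $E$ be minus the number of nearest-neighbor pairs of equal spins on the square lattice, with $q=2$, 3 or 4 states, and let $\beta_0=\log(1+\sqrt q)$ be the critical point. We assume that
\begin{equation}
\text{(R) holds, and }\ \Gamma(\delta)/\delta^2\to\infty\ \text{ as }\delta\to0 .
\label{hyp}
\end{equation}
For $q=2$ this follows from Onsager's solution, with $\alpha=0$. For $q=3$ and 4 it is the accepted behavior, with $\alpha=\frac13$ and $\frac23$~\cite{Wu}, but we do not prove it. Duminil-Copin and Manolescu~\cite{DCM} have established the scaling relations for these models up to constant factors. We need the leading constant, and obtain it by an argument at $\beta_0$ alone.

We use the random-cluster representation~\cite{Grimmett}, in which a set $\eta$ of open edges has weight $(\e^\beta-1)^{|\eta|}q^{\text{number of clusters}}$. These measures satisfy the FKG inequality. We also need two results of Duminil-Copin, Sidoravicius and Tassion~\cite{DST} for $1\le q\le4$ at $\beta_0$.
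\begin{itemize}
\item The infinite-volume measure $\phi$ is unique. It is therefore self-dual, and each edge is open with probability $\frac12$.
\item In a large square ring whose width is at least a fixed fraction of its side, an open circuit and a dual circuit around the hole each have probability at least $c_0>0$, whatever the configuration off the ring. The constant depends only on $q$ and the fraction.
\end{itemize}

The second result has a well-known consequence, which we call the \emph{mixing property}. Let $Q\subset Q^+$ be large concentric squares whose margin is at least a fixed fraction of their sides. Then the laws of the edges of $Q$ under any two boundary conditions on $Q^+$ differ by a factor of at most $\e^A$, where $A$ depends only on $q$ and the fraction.

Since we need thin margins, we recall the argument. Relative to the wired measure, any other boundary condition has density proportional to $F=q^{\text{number of boundary clusters}}$, which is decreasing. By monotonicity it is enough to compare $\phi_-(F)$ with $\phi_+(F)$, where $\phi_-$ and $\phi_+$ are the wired measure conditioned on $Q$ being entirely closed and entirely open. Split the margin into two rings. Let $\mathcal D$ be the event of a dual circuit in the outer ring, and $\mathcal O$ that of an open circuit in the inner ring. Then $F\mathbf 1_{\mathcal D}$ is a decreasing function of the outer ring alone, and
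\[
c_0^2\,\phi_-(F)\le c_0\,\phi_-(F\mathbf 1_{\mathcal D})\le\phi_-(F\mathbf 1_{\mathcal D}\mathbf 1_{\mathcal O})\le\phi_+(F\mathbf 1_{\mathcal D})\le\phi_+(F).
\]
The first step is the FKG inequality. The third holds because, given the innermost open circuit, the law outside it dominates $\phi_+$.

Now assign to each site its upper and right edges, and let $Y_Q=\sum_{e\in Q}(\eta_e-\frac12)$. Put
\[
g_Q(y)=\log\phi(\e^{yY_Q}),\qquad y(\delta)=\log\frac{\e^{\beta_0+\delta}-1}{\e^{\beta_0}-1}=y_1\delta+O(\delta^2).
\]
Boundary conditions alter the logarithms of the weights only by surface terms. Hence $g_Q(y)/|Q|$ converges, as the square grows, to the function $\psi$ given by
\[
\psi(y(\delta))=p(\beta_0+\delta)-p(\beta_0)-y(\delta).
\]
It is convex, vanishes at zero, and is even by self-duality. Since $\Gamma(\delta)=\psi(y(\delta))+\psi(y(-\delta))+O(\delta^2)$, hypothesis~\eqref{hyp} and the monotonicity of $\psi$ in $|y|$ give
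\begin{equation}
\psi(y_1\delta)\sim\tfrac12\Gamma(\delta).
\label{psi}
\end{equation}

Let $Q$ be a square with $|Q|=\theta N$, where $N=L^2$ and $\theta$ stays away from 0 and 1. Then for large $L$ and all $y$,
\begin{equation}
N\psi(\theta y)-A\ \le\ g_Q(y)\ \le\ N\psi(y).
\label{sandwich}
\end{equation}
For the upper bound, tile a large square with copies of $Q$ and use the FKG inequality. For the lower bound, consider the $N$ translates of a periodic array of copies of $Q$ with period $L$. In a large square $B$, the variable $\theta Y_B$ equals, up to surface terms, the average over these arrays of the sum of $Y$ over the copies inside $B$. By H\"older's inequality it is enough to bound the exponential moment of one such sum. Conditioning on one copy after another, the mixing property bounds this by $\e^{g_Q(y)+A}$ per copy. Letting $B$ grow gives~\eqref{sandwich}.

\begin{theorem}\label{torus}
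Consider the critical square-lattice Potts model with $q=2$, or with $q=3$ or $4$ under hypothesis~\eqref{hyp}.

\emph{(a)} Hypothesis \emph{(H)} holds, so that Theorems~\ref{reach} and~\ref{dichotomy} apply.

\emph{(b)} On the $L\times L$ periodic lattice, let $n\to\infty$ with $\log n=o(N)$, and define $\delta_c>0$ by
\begin{equation}
(1-\alpha)\,N\,\Gamma(\delta_c)=2\log n .
\label{exact}
\end{equation}
Then~\eqref{fraction} holds at $\delta=a\delta_c$ for every fixed $a\ne0$.
\end{theorem}

\begin{proof}
(a) Take central squares $Q$ and $Q^+$ with sides about $L/4$ and $L/2$. By~\eqref{psi} and~\eqref{sandwich} we can fix $t$ so that, for all large $L$, the variable $X=tY_Q/b_L$ satisfies $\phi(\e^X)\ge2$, while $\phi(\e^{2|X|})$ stays bounded. Then
\[
1\le\phi(|X|\e^{|X|})\le\bigl[\phi(X^2)\,\phi(\e^{2|X|})\bigr]^{1/2},
\]
so the variance of $Y_Q$ under $\phi$ is at least a constant times $b_L^2$.

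Fix any boundary spins. The edges then follow the wired measure, conditioned on the decreasing event that no two unequal boundary spins are connected. By the FKG inequality, a dual circuit surrounds $Q^+$ with probability at least $c_0$. Condition on the outermost such circuit and on the edges outside it. Inside we have a free random-cluster measure. Under that measure the variance of $|\eta|$ is at least that of $Y_Q$, by the FKG inequality, and this is at least $\e^{-A}\,\mathrm{Var}_\phi Y_Q$, by the mixing property. Thus $\mathrm{Var}|\eta|$ is at least a constant times $b_L^2$.

Given the spins, each edge joining equal spins is open independently with probability $1-\e^{-\beta_0}$, and the others are closed. Hence $\mathrm{Var}|\eta|\le\sigma_L^2+N$. Since $b_L^2/N=b_L^2\,\Gamma(1/b_L)\to\infty$, hypothesis (H) follows.

(b) Averages now refer to the periodic lattice. Let $Y=|\eta|-N$, and let $\Lambda(y)$ and $\Lambda_Q(y)$ be the logarithms of $\av{\e^{yY}}$ and $\av{\e^{yY_Q}}$, where $|Q|=\theta N$. The mixing property gives $|\Lambda_Q-g_Q|\le A$. Since $\theta Y$ is the average of the translates of $Y_Q$, we have $\Lambda(\theta y)\le\Lambda_Q(y)$. The FKG and Jensen inequalities give $\Lambda(y)\ge\Lambda_Q(y)+(1-\theta)y\av Y$. Combining these with~\eqref{sandwich},
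\begin{equation}
N\psi(\theta y)-2A-|y\av Y|\ \le\ \Lambda(y)\ \le\ N\psi(y/\theta)+A .
\label{periodic}
\end{equation}
Since $\Lambda(y)\ge y\av Y$, the upper bound at $y=\pm1/b_L$ shows that $\av Y=O(b_L)$.

The ratio of the partition functions at $\beta_0+\delta$ and $\beta_0$ is $\av{\e^{y(\delta)|\eta|}}$. Therefore
\[
K(\delta)=\Lambda(y(\delta))-y_1\delta\av Y+O(N\delta^2).
\]
Put $\delta=a\delta_c$. We have $\delta_c\to0$, so $N\delta_c^2=o(\log n)$ by~\eqref{hyp}. Also $\delta_cb_L\to\infty$ by (R), so $\delta_cb_L=o(\log n)$ by~\eqref{slope}. The terms containing $A$, $\av Y$ and $N\delta^2$ are thus all $o(\log n)$. Insert~\eqref{psi} and~\eqref{exact} into~\eqref{periodic}, pass to the limit, and then let $\theta\to1$. The result is $K(a\delta_c)/\log n\to|a|^{2-\alpha}/(1-\alpha)$, and Lemma~\ref{rem} applies.
\end{proof}

As an example, take the Ising model in its conventional units, with spins $\pm1$ and unit coupling. Then $\Gamma(\delta)\sim(8/\pi)\,\delta^2\log(1/|\delta|)$, and the range is given by
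\[
\frac4\pi\,L^2\delta_c^2\,\log\frac1{\delta_c}\sim\log n .
\]
This case could also be extracted from the exact finite-lattice solution~\cite{FF}, which gives $\sigma^2\sim(8/\pi)L^2\log L$. When $\log n=L^{o(1)}$ it agrees with Equation~\eqref{np}, including the constant.

For the three-state model, if $\Gamma(\delta)\sim B|\delta|^{5/3}$ as expected, Equation~\eqref{exact} gives instead
\[
\delta_c\sim\Bigl(\frac{3\log n}{B\,L^2}\Bigr)^{3/5}.
\]
Beyond this range the method recovers a fraction $(\delta_c/|\delta|)^{2/3}$ of the true change in energy. A Gaussian histogram would give the exponents $\frac12$ and 1 in place of $\frac35$ and $\frac23$.

\section{Conclusions}
\label{concs}

We have shown that the Gaussian approximation to the energy histogram can be justified at a critical point from the bulk free energy alone. For bounded finite-range interactions with equilibrium boundary conditions, the departure from a Gaussian, averaged over length scales, is bounded by a power of $\alpha$. It vanishes whenever the specific heat diverges more slowly than every power. Under regular variation and hyperscaling this condition is also necessary, and the range of extrapolation grows with the number of samples as $(\log n)^{1/(2-\alpha)}$.

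The general theorem leaves room for exceptional sizes and makes no claim about periodic boundary conditions, which we have treated only for two-dimensional Potts models. We have not tried to optimize the exponent $\frac1{24}$. A sharp value would be needed before the bound could say anything numerical about systems with small positive $\alpha$.

\end{document}
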